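\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Price of Redundancy in Discrete Adaptive Control Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive control allocator shares a demanded effort among actuators whose effectiveness it does not know. This paper determines the allocation error that is unavoidable when the actuators saturate. The system has $r\ge2$ axes and $m$ magnitude-limited actuators with known directions and constant unknown effectiveness. The demands are attainable but otherwise arbitrary, and the delivered effort is measured with Gaussian noise of variance $\sigma^2$. For every such system, the minimax sum of squared errors over $T$ samples is asymptotic to $m'\sigma^2\log T$, where $m'$ counts the actuator directions up to sign. If the demands stay a distance $\eta$ inside the attainable set, the exact constant is obtained for all but finitely many $\eta$. For fixed $r$, $\sigma$ and total authority, the worst case over systems is found up to constant factors, jointly in $T$, $m\ge5r$ and small $\eta$. As $m$ grows with $\eta=0$, it levels off at order $T^{1/5}(\log T)^{4/5}$ for two axes, $T^{1/3}(\log T)^{2/3}$ for three, and $T^{(r-1)/(2r-1)}$ for four or more. With exact measurements, the worst-case number of errors above a small tolerance $\varepsilon$ has order $\min\{m,\varepsilon^{-(r-1)/2},\varepsilon^{-2(r-1)/r}\}$. The upper bounds assume no persistency of excitation, and the lower bounds hold for all causal allocators.
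\end{abstract}

\section{Introduction}
Redundant actuators let a vehicle keep flying, sailing or steering after a fault. As actuators become smaller and cheaper, the same total authority can be divided among more of them. Each additional actuator, however, brings one more effectiveness value that the control system does not know.

When these values are known, allocation is a well understood problem \cite{JohFos13}. The efforts that can be delivered form the attainable set \cite{Dur93}, and optimization-based methods reach all of it \cite{Bod02}. When the values are unknown, one approach estimates them, with a dither signal to keep the inputs exciting \cite{CasGar10}. Another adapts the allocator directly \cite{TjoJoh08,TohYil20a}. Recent designs combine allocation with adaptive augmentation or learned effectiveness models \cite{Spi26,Dem26}.

Tohidi and Yildiz \cite{TohYil21} gave a direct adaptive allocator for sampled-data systems, which uses neither fault estimation nor persistency of excitation. It has no actuator limits. Limits are treated in \cite{TohYil20a,TohYil20b} by confining the adaptive parameters and the demands to prescribed sets, which in general leaves part of the attainable set unused. These results raise a basic question: how much of the fault does an allocator have to learn in order to use the remaining authority, and what does this cost as actuators are added?

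For self-tuning regulators, the cost of learning is described by logarithm laws, in which each unknown parameter costs $\sigma^2\log T$ \cite{Lai86,LaiWei87,Guo95}. Recent work gives finite-time bounds with clipped inputs and treats unknown gains and changing parameters \cite{Sin24,Liu26,Mad26}. These laws concern a fixed number of parameters. In an over-actuated system the allocator chooses which parameters affect the output, and saturation restricts this choice. To our knowledge, no sharp bounds are available for this problem.

In this paper, the question is answered for magnitude limits, constant faults and attainable demands, with the delivered effort measured as in \cite{TohYil21}. Call $\eta$ the \emph{reserve} if all demands stay a distance $\eta$ inside the attainable set.
\begin{itemize}
\item For every system and all but finitely many $\eta>0$, the minimax squared error under Gaussian noise is asymptotic to $\iota_B(\eta)\sigma^2\log T$. The integer $\iota_B(\eta)$ is the least number of linear combinations of the effectiveness values that determine the effect of the needed commands. At zero reserve, every actuator direction is charged (Theorem \ref{thm:exact}).
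\item At finite horizons, for fixed $r$, $\sigma$ and total authority, the worst-case error is determined up to constants in $T$, $m\ge5r$ and small $\eta$. It is $o(\sqrt T)$ uniformly in $m$, and its form changes at four axes (Theorem \ref{thm:noise}).
\item With exact measurements, the worst-case number of errors above a small tolerance is determined in the same way (Theorem \ref{thm:count}).
\end{itemize}

Several tools are borrowed. Lemma \ref{lem:dict} adapts the polytope approximation of Dudley and of Bronshtein and Ivanov \cite{Dud74,BroIva75}, using the classical fact that rescaling the generators of a zonotope by positive factors preserves its normal fan \cite{Zie95}. The least squares identity is standard \cite{LaiWei82}. Bounding information by regret follows Raginsky \cite{Rag10}. Nearly orthogonal ridge functions were used for lower bounds on neural network approximation in \cite{Mak96,SieXu24}, and the determinant argument in Theorem \ref{thm:count} is of a kind used for greedy algorithms \cite{DeV13,Wen23}. The main new ingredients are the command rule of Lemma \ref{lem:cmd} and the systems of Lemma \ref{lem:hard}, in which saturation forces every accurate command to depend on what is still unknown.

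Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the problem. Section \ref{sec:alloc} develops the allocator. The exact law is proved in Section \ref{sec:exact}, and the dependence on the number of actuators in Section \ref{sec:red}. Section \ref{sec:loop} treats the outer loop, Section \ref{sec:ex} gives an aircraft example, and Section \ref{sec:sum} concludes.

\section{NOTATIONS}\label{sec:not}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The closed unit ball of $\R^r$ is $\Ball$, the orthogonal projection onto a subspace $E$ is $\Pi_E$, and $t_+=\max\{t,0\}$. A negative power of $0$ is $+\infty$. We put
\[ d=r-1. \]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and $\sigma$ and may change between occurrences. The relation $X\asymp Y$ means $cY\le X\le CY$.

We use Kakutani's fixed point theorem, the maximal inequality for nonnegative supermartingales, basic facts on entropy \cite{CovTho06}, and the following form of Haussler's packing lemma.

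\begin{lem}[\cite{Hau95}, {\cite[Lemma 5.14]{Mat99}}]\label{lem:pack}
Let $d>1$ and $0<t\le1$. Suppose that $S\subset\{-1,1\}^m$ has at most $C_1j^d$ restrictions to any $j\ge1$ coordinates, and let $\mathsf P$ be a probability on the coordinates. If any two members of $S'\subset S$ differ on a set of $\mathsf P$-measure greater than $t$, then $|S'|\le C_2t^{-d}$, where $C_2$ depends only on $d$ and $C_1$.
\end{lem}

The published statement is for uniform $\mathsf P$. The general case follows by approximating $\mathsf P$ with rational weights and repeating coordinates.

\section{PROBLEM STATEMENT}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B_vy(k),\qquad y(k)=B\Lambda u(k)+w(k),
\end{equation}
where $B_v$ has full column rank, $B=[b_1\ \cdots\ b_m]\in\R^{r\times m}$ is known, and $\Lambda=\diag(\lambda)$.

\begin{assumption}\label{as:1}
The matrix $B$ has rank $r\ge2$, its columns are nonzero, and $\sum_i\|b_i\|\le1$. The vector $\lambda\in[0,1]^m$ is constant and unknown. The commands satisfy $u(k)\in U=[-1,1]^m$.
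\end{assumption}

The bound on $\sum_i\|b_i\|$ is a choice of units. It makes systems with different $m$ comparable by fixing their total authority.

\begin{assumption}\label{as:2}
The effort $y(k)$ is measured after $u(k)$ is applied. The noise $w(k)$ is Gaussian with mean zero and covariance $\sigma^2I_r$, and is independent of everything up to and including $u(k)$.
\end{assumption}

An \emph{allocator} is a measurable, possibly randomized, rule that selects $u(k)$ from the demands $v(0),\dots,v(k)$ and the measurements $y(0),\dots,y(k-1)$. Its error is
\[ e(k)=B\Lambda u(k)-v(k). \]
The attainable set $Z_\lambda=B\Lambda U$ has support function $h_\lambda(p)=\sum_i\lambda_i|b_i^Tp|$. Define
\[ \varrho_\lambda(v)=\max_{\|p\|=1}\big(p^Tv-h_\lambda(p)\big), \]
so that $\varrho_\lambda(v)_+=\dist(v,Z_\lambda)$. A demand $v$ has \emph{reserve} $\eta\ge0$ for $\lambda$ if $v+\eta\Ball\subset Z_\lambda$, or equivalently $\varrho_\lambda(v)\le-\eta$.

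An allocator that knew $\lambda$ would make no error on such demands. The price of not knowing it is measured by
\begin{align*}
\mathcal R_B(\eta,T)&=\inf\sup\ \E\sum_{k=0}^{T-1}\|e(k)\|^2 &&(\sigma>0),\\
\mathcal K_B(\eta,\varepsilon)&=\inf\sup\ \E\,\#\{k\ge0:\|e(k)\|>\varepsilon\}&&(\sigma=0).
\end{align*}
The infima are over allocators, which may depend on $B,\sigma,\eta$ and on $T$ or $\varepsilon$. The suprema are over $\lambda$ and over demand sequences with reserve $\eta$, which may depend on $\lambda$ and on the past. An empty supremum is zero. We write $\mathcal R_m$ and $\mathcal K_m$ for the suprema of these quantities over all $B$ with at most $m$ columns.

It is convenient to put $W=\diag(\|b_1\|,\dots,\|b_m\|)$ and
\[ \theta^*=W^{1/2}\lambda,\qquad \Phi(u)=B\diag(u)W^{-1/2}. \]
Then $B\Lambda u=\Phi(u)\theta^*$ and $\|\theta^*\|\le1$. Also $\|\Phi(u)\|_F^2=u^TWu\le1$ on $U$.

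\section{ADAPTIVE CONTROL ALLOCATION UNDER SATURATION}\label{sec:alloc}
Call $p\in\R^r$ \emph{generic} if no $b_i^Tp$ vanishes, and let $S=\{\sgn(B^Tp):p\text{ generic}\}$. For $u\in U$ define
\[ \Delta(p,u)=\sum_i\big(|b_i^Tp|-u_ib_i^Tp\big). \]
Every term is nonnegative. Therefore, for every $\lambda\in[0,1]^m$,
\begin{equation}\label{eq:mono}
0\le h_\lambda(p)-p^TB\Lambda u\le\Delta(p,u).
\end{equation}
Thus a command that is nearly extreme for the healthy system is nearly extreme after any fault. A set $D\subset S$ is a \emph{$\delta$-dictionary} if for every $p$ some $s\in D$ has $\Delta(p,s)\le\delta\|p\|$. The set $S$ itself is a $0$-dictionary.

\begin{lem}\label{lem:dict}
For $0<\delta\le1$ there is a $\delta$-dictionary with at most $C\delta^{-d/2}$ members.
\end{lem}
\begin{proof}
For as long as possible, choose a generic unit vector $p_j$ with $\Delta(p_j,s_l)>\delta$ for all $l<j$, and put $s_j=\sgn(B^Tp_j)$. Generic vectors are dense, so the process ends with a $\delta$-dictionary.

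Let $z_j=Bs_j$. For $l<j$ we have $p_j^T(z_j-z_l)>\delta$ and $p_l^T(z_l-z_j)\ge0$. Hence
\[ \|(z_j+p_j)-(z_l+p_l)\|^2\ge4(p_j-p_l)^T(z_j-z_l)>4\delta. \]
The points $z_j+p_j$ lie on the boundary of $Z'=BU+\Ball$, and $\Ball\subset Z'\subset2\Ball$. The open balls of radius $t=\sqrt\delta$ about them are therefore disjoint and lie in $(1+t)Z'\setminus(1-t)Z'$. This set has volume at most $Ct$, so there are at most $Ct^{1-r}$ balls.
\end{proof}

The next lemma selects the command. The estimate $\theta$ in it need not correspond to a physically possible fault.

\begin{lem}\label{lem:cmd}
Let $D$ be a $\delta$-dictionary, $\theta\in\R^m$ and $v\in\R^r$. There is $u\in\conv D$ such that
\begin{equation}\label{eq:cmd}
\Delta(p,u)\le\delta\|p\|,\qquad p=v-\Phi(u)\theta.
\end{equation}
For every such $u$ and every $\lambda\in[0,1]^m$,
\begin{equation}\label{eq:err}
\|B\Lambda u-v\|\le\|\Phi(u)(\theta^*-\theta)\|+\big(\varrho_\lambda(v)+\delta\big)_+.
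\end{equation}
\end{lem}
\begin{proof}
To $u'\in\conv D$ assign the set of $u\in\conv D$ with $\Delta(p',u)\le\delta\|p'\|$, where $p'=v-\Phi(u')\theta$. These sets are nonempty and convex, and the graph is closed. Kakutani's theorem gives \eqref{eq:cmd}.

Let $\tilde y=\Phi(u)(\theta^*-\theta)$, so that $B\Lambda u-v=\tilde y-p$. If $p=0$ there is nothing to prove. Otherwise put $q=p/\|p\|$. By \eqref{eq:mono},
\[ \|p\|=q^T(v-B\Lambda u)+q^T\tilde y\le\varrho_\lambda(v)+\delta+q^T\tilde y. \]
So $\|p\|=t_1+t_2$ with $0\le t_1\le(q^T\tilde y)_+$ and $0\le t_2\le(\varrho_\lambda(v)+\delta)_+$. Since $\|\tilde y-t_1q\|\le\|\tilde y\|$, \eqref{eq:err} follows.
\end{proof}

\begin{rem}
We take the lexicographically smallest solution of \eqref{eq:cmd}, which is a measurable choice. The condition involves $u$ only through $(Bu,\Phi(u)\theta)\in\R^{2r}$, so a solution can be found among mixtures of $2r+1$ members of $D$. No claim about real-time computation is made.
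\end{rem}

Write $\Phi_k=\Phi(u(k))$ and $G(k)=\sum_{j<k}\Phi_j^T\Phi_j$. For $\sigma>0$ the estimate is updated by least squares with a parameter $a\ge1$:
\begin{equation}\label{eq:rls}
\theta(k+1)=\theta(k)+\big(aI+G(k+1)\big)^{-1}\Phi_k^T\big(y(k)-\Phi_k\theta(k)\big).
\end{equation}
Define $\tilde\theta(k)=\theta^*-\theta(k)$, $\tilde y(k)=\Phi_k\tilde\theta(k)$ and $L(k)=\log\det(I+G(k)/a)$. Since $\tr G(T)\le T$,
\begin{equation}\label{eq:rank}
L(T)\le\rank G(T)\cdot\log(1+T).
\end{equation}

\begin{lem}\label{lem:rls}
For any causal commands in $U$, any bounded $\theta(0)$ chosen before $w(0)$, and any $\gamma>0$,
\begin{align}
\E\sum_{k<T}\|\tilde y(k)\|^2&\le(1+a^{-1})\big(a\,\E\|\tilde\theta(0)\|^2+\sigma^2\,\E L(T)\big),\label{eq:pred}\\
\Pr\Big(\max_{k\le T}\|\tilde\theta(k)\|>\gamma\Big)&\le\frac{a\,\E\|\tilde\theta(0)\|^2+\sigma^2m\log(1+T)}{a\gamma^2}.\label{eq:max}
\end{align}
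\end{lem}
\begin{proof}
Let $V(k)=\tilde\theta(k)^T(aI+G(k))\tilde\theta(k)$ and $\Gamma=\Phi_k(aI+G(k))^{-1}\Phi_k^T$. Then $\Gamma\preceq a^{-1}I$ and $\Phi_k(aI+G(k+1))^{-1}\Phi_k^T=I-(I+\Gamma)^{-1}$. Substituting \eqref{eq:rls} gives
\[ V(k+1)=V(k)+\|w(k)\|^2-(\tilde y(k)+w(k))^T(I+\Gamma)^{-1}(\tilde y(k)+w(k)). \]
Moreover $\tr(I-(I+\Gamma)^{-1})\le\log\det(I+\Gamma)=L(k+1)-L(k)$. Conditionally on everything up to $u(k)$, the mean of $V(k+1)-V(k)$ is thus at most
\[ -\tfrac{a}{a+1}\|\tilde y(k)\|^2+\sigma^2\big(L(k+1)-L(k)\big). \]
Summation gives \eqref{eq:pred}. For $k\le T$, the process $V(k)+\sigma^2(m\log(1+T)-L(k))$ is a supermartingale that dominates $a\|\tilde\theta(k)\|^2$. The maximal inequality gives \eqref{eq:max}.
\end{proof}

Mixtures of saturated commands can excite only a few parameter directions strongly, however large $m$ is.

\begin{lem}\label{lem:spec}
Let $r\ge3$ and $u_1,\dots,u_n\in\conv S$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\sum_k\Phi(u_k)^T\Phi(u_k)$ satisfy $\mu_j\le Cnj^{-1-1/d}$.
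\end{lem}
\begin{proof}
Any $j$ hyperplanes through the origin divide $\R^r$ into at most $Cj^d$ regions, so Lemma \ref{lem:pack} applies to $S$. Take $\mathsf P$ proportional to $\|b_i\|$. Then $\|\Phi(s)-\Phi(s')\|_F^2\le4\mathsf P(s_i\ne s_i')$.

Let $E$ be spanned by the rows of $\Phi(s)$, with $s$ in a maximal $t$-separated subset of $S$. Then $\dim E\le Ct^{-d}$, and $\|\Phi(u)(I-\Pi_E)\|_F^2\le4t$ on $S$. By convexity the same holds on $\conv S$. Choosing $t$ of order $l^{-1/d}$, or $E=\{0\}$ when $l$ is small, gives $\sum_{j>l}\mu_j\le Cnl^{-1/d}$ for all $l\ge1$. Take $l=\lfloor j/2\rfloor$ for $j\ge2$, and note that $\mu_1\le n$.
\end{proof}

\section{EXACT PRICE FOR A GIVEN SYSTEM}\label{sec:exact}
For a subspace $E\subset\R^m$, let $U_E$ be the compact convex set of $u\in U$ for which all rows of $\Phi(u)$ lie in $E$. The effect of these commands depends on the fault only through $\Pi_E\theta^*$. Say that $E$ \emph{serves} $(\lambda,\eta)$ if every demand with reserve $\eta$ for $\lambda$ belongs to $B\Lambda U_E$. Define
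\[ \iota_B(\eta)=\max_{\lambda\in[0,1]^m}\ \min\{\dim E:E\text{ serves }(\lambda,\eta)\}. \]
This is a nonincreasing function of $\eta$ with values in $\{0,\dots,m\}$.

All lower bounds below use a random fault and independent, identically distributed demands that are independent of the fault and the noise. By conditioning on its random seed, the allocator may then be assumed deterministic. The fault is an affine function $\lambda(g)$ of a vector $g$ that is uniform on $[-1,1]^M$, so that
\begin{equation}\label{eq:affine}
B\Lambda(g)u=B\Lambda(0)u+F(u)g
\end{equation}
for a matrix $F(u)$. Let $\mathcal H_k$ be the history before $v(k)$ arrives, let $\Sigma_k$ be the covariance of $g$ given $\mathcal H_k$, and let $R=\E\sum_{k<T}\|e(k)\|^2$. Clearly $\tr\Sigma_k\le M$, and
\begin{equation}\label{eq:var}
\E\big[\|e(k)\|^2\mid\mathcal H_k,v(k)\big]\ge\tr\big(F(u(k))\Sigma_kF(u(k))^T\big).
\end{equation}

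\begin{lem}\label{lem:info}
If $\sigma>0$ and $k\le T$, then $\E\log\det\Sigma_k\ge-2M-R/\sigma^2$.
\end{lem}
\begin{proof}
The mutual information $I(g;y(j)\mid\mathcal H_j,v(j))$ is at most the mean divergence between Gaussian laws with covariance $\sigma^2I_r$ and means $B\Lambda u(j)$ and $v(j)$. This equals $\E\|e(j)\|^2/(2\sigma^2)$. By the chain rule, $I(g;\mathcal H_k)\le R/(2\sigma^2)$. The Gaussian law maximizes entropy for a given covariance, so
\[ M\log2-R/(2\sigma^2)\le\tfrac12\E\log\det(2\pi\mathrm e\,\Sigma_k). \]
It remains to note that $\log(\pi\mathrm e/2)<2$.
\end{proof}

\begin{thm}\label{thm:exact}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma>0$. For $0<\eta_1<\eta<\eta_2$,
\begin{equation}\label{eq:law}
\iota_B(\eta_2)\le\liminf_{T\to\infty}\frac{\mathcal R_B(\eta,T)}{\sigma^2\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_B(\eta,T)}{\sigma^2\log T}\le\iota_B(\eta_1).
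\end{equation}
In particular, the limit exists and equals $\iota_B(\eta)$ for all but at most $m$ values of $\eta>0$. For $\eta=0$ and all sufficiently small $\eta>0$, the limit is the number $m'$ of distinct lines spanned by the columns of $B$.
\end{thm}
\begin{proof}
In this proof, constants may also depend on $B,\eta,\eta_1,\eta_2$. We repeatedly use that a change of $\theta^*$ by a vector of norm $\gamma$ moves each $B\Lambda u$ by at most $\gamma$, and so lowers a reserve by at most $\gamma$.

\emph{Lower bound.} Let $j=\iota_B(\eta_2)\ge1$ be attained at $\lambda^0$, and put $\theta^0=W^{1/2}\lambda^0$. The function
\[ \chi(E,v)=\min_{u\in U}\max\big\{\|\Phi(u)\theta^0-v\|,\ \|\Phi(u)(I-\Pi_E)\|_F\big\} \]
is continuous. For each $E$ of dimension $j-1$, it is positive at some $v$ with reserve $\eta_2$ for $\lambda^0$. These subspaces form a compact set. Hence there are a finite set $\mathcal V$ of such demands and $\gamma>0$ with $\max_{v\in\mathcal V}\chi(E,v)\ge2\gamma$ for all of them.

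Draw the demands uniformly from $\mathcal V$. Draw $\theta^*$ uniformly from a small cube of admissible values, all within $\min\{\gamma,\eta_2-\eta\}$ of $\theta^0$. The demands then have reserve $\eta$, and \eqref{eq:affine} holds with $M=m$ and $F$ a fixed multiple of $\Phi$.

Let $E_k$ be spanned by eigenvectors of the $j-1$ smallest eigenvalues of $\Sigma_k$, and let $\tau_k\le m$ be the next eigenvalue. With conditional probability at least $1/|\mathcal V|$, we have $\chi(E_k,v(k))\ge2\gamma$. In that case either $\|e(k)\|\ge\gamma$ for every fault in the cube, or the right side of \eqref{eq:var} is at least $c\tau_k$. Thus $\E\|e(k)\|^2\ge c\,\E\tau_k$.

Since $\log\det\Sigma_k\le j\log\tau_k+m\log m$, Lemma \ref{lem:info} and Jensen's inequality give
\[ R\ge cT\exp\big(-R/(j\sigma^2)\big). \]
Therefore $R\ge(1-o(1))j\sigma^2\log T$, uniformly over allocators.

\emph{Upper bound.} First apply each coordinate vector of $\R^m$ as the command $\lceil\sqrt{\log T}\rceil$ times. This costs $O(\sqrt{\log T})$. Estimate each $\lambda_i$ by averaging, and round to the nearest multiple of $1/T$ in $[0,1]$. The result $\lambda^0$ satisfies $\E\|\theta^0-\theta^*\|^2=O((\log T)^{-1/2})$, uniformly in $\lambda$. Choose $E$ that serves $(\lambda^0,\eta_1)$ with $\dim E\le\iota_B(\eta_1)$.

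Now restart the clock and run \eqref{eq:rls} with $\theta(0)=\theta^0$ and $a=(\log T)^{5/4}$. If some $u\in U_E$ satisfies $\Phi(u)\theta(k)=v(k)$, apply it. Otherwise apply \eqref{eq:cmd} with $D=S$ and $\delta=0$. In both cases $\|e(k)\|\le\|\tilde y(k)\|$.

Let $\gamma=(\eta-\eta_1)/3$. By \eqref{eq:max}, with probability $1-O((\log T)^{-1/4})$ we have $\|\tilde\theta(k)\|\le\gamma$ for all $k\le T$. On this event $v(k)$ has reserve $\eta_1+2\gamma$ for $\lambda^0$, so
\[ v(k)+2\gamma\Ball\subset\{\Phi(u)\theta^0:u\in U_E\}. \]
As $\|\theta(k)-\theta^0\|\le2\gamma$, comparison of support functions shows that $v(k)\in\{\Phi(u)\theta(k):u\in U_E\}$. So only commands in $U_E$ are used, and $\rank G(T)\le\iota_B(\eta_1)$. Off the event, the rank is at most $m$. Inequalities \eqref{eq:rank} and \eqref{eq:pred} complete the proof of \eqref{eq:law}.

\emph{Small reserve.} For each of the $m'$ lines, orient the line and form the vector that has entry $\pm1$ at the columns on it, according to their orientation, and zero elsewhere. Every member of $S$ is a signed sum of these $m'$ vectors. Moving $p$ across one hyperplane at a time shows that $S$ spans all of them. Their images under $\Phi$ have rank one and disjoint column supports. Hence the rows of the matrices $\Phi(s)$, $s\in S$, span a space of dimension $m'$.

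Use \eqref{eq:cmd} with $D=S$ and $\delta=0$, and \eqref{eq:rls} with $\theta(0)=0$ and $a=\sqrt{\log T}$. Then \eqref{eq:err}, \eqref{eq:rank} and \eqref{eq:pred} give $\mathcal R_B(0,T)\le(m'+o(1))\sigma^2\log T$.

Conversely, take $\Lambda=I$ and $\rho>0$ with $\rho\Ball\subset BU$. For $s=\sgn(B^Tp)\in S$ and $\eta<\rho$, the demand $(1-\eta/\rho)Bs$ has reserve $\eta$. A command $u$ that delivers it has $\Delta(p,u)=O(\eta)$, and hence $u=s+O(\eta)$. Rank is lower semicontinuous, so $\iota_B(\eta)\ge m'$ for small $\eta$. Since $\mathcal R_B$ is nonincreasing in $\eta$, the last claim follows from \eqref{eq:law}.
\end{proof}

\begin{rem}
Started from zero, the law of \cite{TohYil21} produces commands in the range of $B^T$. Their effect depends only on the $r(r+1)/2$ entries of $B\Lambda B^T$, which explains why individual faults need not be estimated there. Theorem \ref{thm:exact} shows that this saving disappears when the whole attainable set is used.
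\end{rem}

\section{THE PRICE OF REDUNDANCY}\label{sec:red}
Theorem \ref{thm:exact} fixes the system and lets $T$ grow. We now allow $m$ to grow as well.

\subsection{A family of hard systems}
In the following systems, the fault changes the attainable set by only $O(n^{-2})$. Nevertheless, the command needed for a typical demand near its boundary has an effect that cannot be predicted from few observations.

\begin{lem}\label{lem:hard}
There are $\kappa,\beta,c_1\in(0,1)$, depending only on $r$, with the following property. For each integer $n\ge1$ there exist a matrix $B$ as in Assumption \ref{as:1} with at most $5rn^d$ columns, an integer $M\in[2n^d,3n^d]$, an affine map $\lambda(g)$ whose entries lie in $[1/4,1]$ for $g\in[-1,1]^M$, an index $\nu$, and a random demand $v$, such that:
\begin{enumerate}
\item[(i)] The demand $v$ has reserve $\kappa n^{-2}$ for every $\lambda(g)$ with $g\in[-1,1]^M$.
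\item[(ii)] Let $f(u)^T$ be row $\nu$ of $F(u)$ in \eqref{eq:affine}. Call $v$ \emph{hard} for a subspace $E\subset\R^M$ if
\[ \dist(f(u),E)\ge c_1n^{-r/2} \]
for every $u\in U$ such that $\|B\Lambda(g)u-v\|\le\kappa n^{-2}$ for some $g\in[-1,1]^M$. If $\dim E\le\beta M$, then $v$ is hard for $E$ with probability at least $7/8$.
\end{enumerate}
\end{lem}
\begin{proof}
In this proof, $C$ and $C_0$ depend only on $r$, and not on $\kappa$ or $\beta$.

\emph{Step 1: a profile.} Let $\psi(t)=(-1)^l\binom dl$ on $[l,l+1)$ for $l=0,\dots,d$, and let $\psi=0$ elsewhere. Differences of order $d$ annihilate polynomials of lower degree, so $\int\psi(t)t^i\,dt=0$ for $0\le i<d$. The same holds for the bounded function $\Omega(t)=\int\psi(s)\psi(s+t)\,ds$, which is supported in $[-r,r]$.

The jumps of $\psi$ are $\alpha_l=(-1)^l\binom rl$ for $0\le l\le r$. Put $\alpha_l=0$ for other $l$. For noninteger $t$,
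\begin{equation}\label{eq:jump}
\sum_l\alpha_l\sgn(t-l)=2\psi(t).
\end{equation}
Since $\sum\alpha_l=\sum l\alpha_l=0$, the function $\Psi(t)=\sum_l\alpha_l|t-l|$ is bounded and vanishes outside $(0,r)$.

\emph{Step 2: directions.} Let $J=n^{d-1}$ and $M=J(2n+1)$. Given unit vectors $q_j\in\R^d$ and shifts $\zeta_j\in[0,r)$, define
\[ t_j(\xi)=nq_j^T\xi+\zeta_j,\qquad\varphi_{ji}(\xi)=\psi(t_j(\xi)-ri),\qquad1\le j\le J,\quad|i|\le n. \]
Let $\xi$ be uniform on the unit ball of $\R^d$. For each $j$ exactly one $\varphi_{ji}(\xi)$ is nonzero, and it has modulus at least one. Also, $t_j(\xi)$ has density at most $C/n$ on an interval of length $2n$. We claim that $q_j,\zeta_j$ can be chosen so that the vector $\varphi(\xi)\in\R^M$ satisfies
\begin{equation}\label{eq:frob}
\|\E_\xi\,\varphi\varphi^T\|_F^2\le CJ^2/M.
\end{equation}

Choose all $q_j,\zeta_j$ independently and uniformly, and let $\xi'$ be an independent copy of $\xi$. The left side of \eqref{eq:frob} is $\E_{\xi,\xi'}(\sum_jX_j)^2$, where $X_j=\sum_i\varphi_{ji}(\xi)\varphi_{ji}(\xi')$. Each $X_j$ is bounded and vanishes unless $|t_j(\xi)-t_j(\xi')|<r$. Hence $\E X_j^2\le C/n$.

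Cross terms occur only if $d\ge2$. With $z=n(\xi'-\xi)$, the mean of $X_j$ over $\zeta_j$ is $\Omega(q_j^Tz)/r$. A coordinate of $q_j$ has a density $\chi(t)$ proportional to $(1-t^2)^{(d-3)/2}$, which is smooth on $[-1/2,1/2]$. For $\|z\|\ge2r$, expand $\chi$ to degree $d-1$ and use the vanishing moments of $\Omega$:
\[ |\E_{q_j}\Omega(q_j^Tz)|=\|z\|^{-1}\Big|\int_{-r}^r\Omega(t)\chi(t/\|z\|)\,dt\Big|\le C\|z\|^{-1-d}. \]
The $X_j$ are independent given $\xi,\xi'$. So for $j\ne j'$,
\[ \E X_jX_{j'}\le C\,\E(1+n\|\xi-\xi'\|)^{-2-2d}\le Cn^{-d}. \]
The mean of the left side of \eqref{eq:frob} is therefore at most $C(J/n+J^2n^{-d})\le CJ^2/M$. Fix a choice that satisfies \eqref{eq:frob}. Fix also $\nu\le d$ with $\sum_jq_{j\nu}^2\ge J/d$.

\emph{Step 3: the system.} Put $\omega=1/(24r^2n^d)$. The main actuators and their effectiveness values are
\[ b_{jl}=\omega\begin{bmatrix}q_j\\(\zeta_j-l)/n\end{bmatrix},\qquad\lambda_{jl}(g)=\frac12+\kappa\sum_{|i|\le n}g_{ji}\alpha_{l-ri},\qquad-rn\le l\le r(n+1). \]
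There are at most $4rn^d$ of them, each of norm at most $3r\omega$, so their norms sum to at most $1/2$. For $\kappa\le2^{-r-2}$ we have $\lambda_{jl}\in[1/4,3/4]$.

Let $H_g(p)=\sum\lambda_{jl}(g)|b_{jl}^Tp|$. For $p=(\xi,1)$ with any $\xi\in\R^d$, we have $b_{jl}^Tp=\omega(t_j(\xi)-l)/n$. Hence
\[ H_g(p)-H_0(p)=\frac{\kappa\omega}{n}\sum_{j,i}g_{ji}\Psi(t_j(\xi)-ri). \]
At most one term is nonzero for each $j$. By homogeneity, evenness and continuity,
\begin{equation}\label{eq:close}
|H_g(p)-H_0(p)|\le C_0\kappa n^{-2}\|p\|\qquad\text{for all }p\in\R^r.
\end{equation}

Add $r$ actuators with effectiveness $1$, whose columns form the matrix $\tau I_r$ with $\tau=(C_0+1)\kappa n^{-2}$. For small $\kappa$, Assumption \ref{as:1} holds. The support function of the attainable set is $h_\lambda(p)=H_g(p)+\tau\|p\|_1$.

With $\xi$ uniform on the unit ball, define
\[ s_{jl}=\sgn(t_j(\xi)-l),\qquad v=\tfrac12\sum_{j,l}s_{jl}b_{jl}. \]
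For unit $p$, \eqref{eq:close} gives $p^Tv\le H_0(p)\le h_\lambda(p)-\kappa n^{-2}$. This proves (i).

\emph{Step 4: accurate commands are close to $s$.} Suppose that $\|B\Lambda(g)u-v\|\le\kappa n^{-2}$ for some $g$ in the cube. Take $p=(\xi,1)$, for which $p^Tv=H_0(p)$ and $\|p\|\le\sqrt2$. Then
\[ \frac{\omega}{4n}\sum_{j,l}|t_j(\xi)-l|\,|u_{jl}-s_{jl}|\le h_\lambda(p)-p^TB\Lambda(g)u\le C\kappa n^{-2}. \]
So the sum on the left is at most $C\kappa J$.

Let $Q(\xi)$ count the $j$ for which $t_j(\xi)$ is within $\sqrt\kappa$ of an integer. The density bound gives $\E Q\le C\sqrt\kappa J$. Separating the terms with $|t_j(\xi)-l|<\sqrt\kappa$ gives
\[ \sum_{j,l}(u_{jl}-s_{jl})^2\le4Q(\xi)+C\sqrt\kappa J. \]

We have $f(u)=\kappa\omega\phi(u)$, where $\phi(u)_{ji}=q_{j\nu}\sum_l\alpha_{l-ri}u_{jl}$. The linear map $\phi$ has norm at most $C$. By Markov's inequality, we can fix $\kappa$ so small that, with probability at least $15/16$, all the commands $u$ considered satisfy
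\begin{equation}\label{eq:force}
\|\phi(u)-\phi(s)\|\le\tfrac12\sqrt{J/d}.
\end{equation}

\emph{Step 5: $\phi(s)$ is far from $E$.} By \eqref{eq:jump}, $\phi(s)_{ji}=2q_{j\nu}\varphi_{ji}(\xi)$. Thus $\|\phi(s)\|^2\ge4J/d$. If $\dim E\le\beta M$, then \eqref{eq:frob} gives
\[ \E\|\Pi_E\phi(s)\|^2\le\|\Pi_E\|_F\,\|\E\,\phi(s)\phi(s)^T\|_F\le C\sqrt\beta\,J. \]
Fix $\beta$ so small that $\|\Pi_E\phi(s)\|^2\le J/d$ with probability at least $15/16$. When this and \eqref{eq:force} both hold,
\[ \dist(f(u),E)\ge\kappa\omega\big(\sqrt3-\tfrac12\big)\sqrt{J/d}\ge c_1n^{-r/2}. \]
This proves (ii).
\end{proof}

\subsection{Noisy measurements}
Define
\[ N_T=\begin{cases}(T/\log T)^{(r-1)/(r+3)},&r=2,3,\\ T^{(r-1)/(2r-1)},&r\ge4,\end{cases}\qquad N=\min\{m,\ \eta^{-(r-1)/2},\ N_T\}. \]

\begin{thm}\label{thm:noise}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma>0$. There is $c_0>0$, depending only on $r$, such that for all $m\ge5r$, $T\ge3$ and $0\le\eta\le c_0$,
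\begin{equation}\label{eq:rate}
\mathcal R_m(\eta,T)\asymp\begin{cases}N\log T,&r=2,3,\\ N\log(2N_T/N),&r\ge4.\end{cases}
\end{equation}
The upper bound is attained by \eqref{eq:cmd} and \eqref{eq:rls}, with no probing phase.
\end{thm}
\begin{proof}
Take $c_0\le\kappa$, so that $N\ge1$, and put $Y=TN^{-2-1/d}$. If $r\ge4$, then $Y=(N_T/N)^{2+1/d}\ge1$. If $r\le3$, then $N\le T^{d/(d+4)}$, so $Y\ge T^{1/6}$.

\emph{Upper bound.} Take $\theta(0)=0$ and $a=N$. If $N=m$, or if $r\ge4$ and $N=N_T$, take $D=S$ and $\delta=0$. Otherwise take the dictionary of Lemma \ref{lem:dict} with $\delta=N^{-2/d}$. By \eqref{eq:err} and \eqref{eq:pred},
\begin{equation}\label{eq:upper}
\E\sum_{k<T}\|e(k)\|^2\le4N+4\sigma^2\,\E L(T)+2T(\delta-\eta)_+^2.
\end{equation}
The last term vanishes unless $r\le3$ and $N=N_T$, in which case it is at most $2N\log T$.

Always $\rank G(T)\le\min\{m,r|D|\}$. This is at most $CN$, except possibly when $r\ge4$ and $N=N_T$, where $Y=1$. For $r\le3$, \eqref{eq:rank} now gives the claim. For $r\ge4$, Lemma \ref{lem:spec} shows that the eigenvalues of $G(T)/N$ are at most $CY(N/j)^{1+1/d}$. Hence
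\[ L(T)\le\rank G(T)\cdot\log Y+\int_0^\infty\log\big(1+C(N/t)^{1+1/d}\big)\,dt\le CN(1+\log Y), \]
which gives the claim.

\emph{Lower bound.} Let $n$ be the largest integer with $5rn^d\le m$, $\eta\le\kappa n^{-2}$ and $n^d\le N_T$. Then $n\ge1$ and $n^d\asymp N$. Use the system of Lemma \ref{lem:hard}, with independent copies of its demand. Put $\ell=48/\beta+\frac12\log Y$.

Let $E_k$ be spanned by the eigenvectors of $\Sigma_k$ with eigenvalues below $\exp(-\ell)$. Then $\ell\dim E_k\le-\log\det\Sigma_k+\tr\Sigma_k$. By Lemma \ref{lem:info},
\[ \ell\,\E\dim E_k\le3M+R/\sigma^2. \]
Suppose that $R\le\sigma^2\beta M\ell/16$. Then $\E\dim E_k\le\beta M/8$, so $\dim E_k\le\beta M$ with probability at least $7/8$. Since $v(k)$ is independent of $E_k$, it is hard for $E_k$ with probability at least $3/4$.

On this event, either $\|e(k)\|>\kappa n^{-2}$ for every $g$ in the cube, or the right side of \eqref{eq:var} is at least $c_1^2n^{-r}\exp(-\ell)$. Summing over $k$, and including the case in which the supposition fails, we obtain
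\[ R\ge c\min\big\{N(1+\log Y),\ TN^{-4/d},\ N\sqrt Y\big\}. \]
The third term is at least half the first. For $r\ge4$, the second is at least $NY$, because $4/d\le1+1/d$. For $r\le3$, the second is at least $TN_T^{-4/d}=N_T\log T$, and $\log Y\ge\frac16\log T$. This proves \eqref{eq:rate}.
\end{proof}

\begin{rem}
For $\eta=0$ and $m\ge N_T$, \eqref{eq:rate} gives the three rates in the abstract. For fixed small $\eta>0$ and large $T$, it gives $\min\{m,\eta^{-(r-1)/2}\}\log T$. A reserve $\eta$ thus limits the number of actuators that are charged to order $\eta^{-(r-1)/2}$.
\end{rem}

\subsection{Exact measurements}
\begin{thm}\label{thm:count}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma=0$. There is $c_0>0$, depending only on $r$, such that for all $m\ge5r$ and $\eta,\varepsilon\in[0,c_0]$,
\[ \mathcal K_m(\eta,\varepsilon)\asymp\min\big\{m,\ (\eta+\varepsilon)^{-(r-1)/2},\ \varepsilon^{-2(r-1)/r}\big\}. \]
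The upper bound is attained by a deterministic allocator with no probing phase.
\end{thm}
\begin{proof}
\emph{Upper bound.} Use \eqref{eq:cmd} with $\delta=\eta+\varepsilon/2$ and the dictionary of Lemma \ref{lem:dict}, or with $D=S$ if $\delta=0$. Let $\theta(k)$ be the solution of least norm of $\Phi_j\theta=y(j)$, $j<k$. Thus $\theta(k)=\Pi_{E_k}\theta^*$, where $E_k$ is spanned by the rows of $\Phi_0,\dots,\Phi_{k-1}$.

If $\|e(k)\|>\varepsilon$, then $\|\tilde y(k)\|>\varepsilon/2$ by \eqref{eq:err}, and so $E_{k+1}\ne E_k$. This happens at most $\min\{m,r|D|\}$ times, which gives the first two bounds. For $r\le4$, the third follows from the second.

Let $r\ge5$ and $\varepsilon>0$, and let $\mathcal I$ be a set of $n$ instants with $\|e(k)\|>\varepsilon$. For $k\in\mathcal I$ put
\[ \vartheta_k=\theta(k+1)-\theta(k),\qquad\varphi_k=\Phi_k^T\tilde y(k)/\|\tilde y(k)\|\in E_{k+1}. \]
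We have $\tilde y(k)=\Phi_k\vartheta_k$ and $\vartheta_k\perp E_k$. Hence
\[ \varepsilon/2<\varphi_k^T\vartheta_k\le\dist(\varphi_k,E_k)\,\|\vartheta_k\|. \]
The $\vartheta_k$ are orthogonal and $\sum\|\vartheta_k\|^2\le1$, so $\prod\|\vartheta_k\|^2\le n^{-n}$.

The product $\prod\dist(\varphi_k,E_k)^2$ is at most the Gram determinant of the $\varphi_k$. Since $\varphi_k\varphi_k^T\preceq\Phi_k^T\Phi_k$, Lemma \ref{lem:spec} bounds this determinant by $(Cn)^n(n!)^{-1-1/d}\le(Cn^{-1/d})^n$. Therefore $\varepsilon^2\le Cn^{-1-1/d}$, that is, $n\le C\varepsilon^{-2d/r}$.

\emph{Lower bound.} Fix $c_2>0$ with $2\cdot3^{r/\beta}c_2^{1/4}\le1/4$. Let $n$ be the largest integer with
\[ 5rn^d\le m,\qquad\max\{\eta,\varepsilon\}\le\kappa n^{-2},\qquad\varepsilon\le c_2c_1n^{-r/2}. \]
For small $c_0$ we have $n\ge1$, and $n^d$ has the order claimed in the theorem. Use the system of Lemma \ref{lem:hard}, with independent copies of its demand, and consider the first $T_0=\lfloor\beta M/r\rfloor+1$ instants.

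Now let $E_k\subset\R^M$ be spanned by the rows of $F(u(j))$, $j<k$. Then $\dim E_k\le\beta M$. By Markov's inequality, with probability at least $3/4$ the demand $v(k)$ is hard for $E_k$ at more than $T_0/2$ instants.

Call an instant \emph{lucky} if $\dist(f(u(k)),E_k)\ge c_1n^{-r/2}$ and $|e_\nu(k)|\le\varepsilon$. Suppose for the moment that $g$ is standard Gaussian, extending the allocator arbitrarily to histories that it could not otherwise see. Each measurement is an affine function of $g$ selected from the past. By induction, $(I-\Pi_{E_k})g$ is standard Gaussian on $E_k^\perp$ given $\mathcal H_k$ and $v(k)$. So $e_\nu(k)$ is conditionally Gaussian with standard deviation $\dist(f(u(k)),E_k)$, and each instant is lucky with conditional probability at most $c_2$. The probability of at least $T_0/4$ lucky instants is then at most $2^{T_0}c_2^{T_0/4}$.

The uniform density on $[-1,1]^M$ is at most $(\sqrt{2\pi\mathrm e}/2)^M\le3^{rT_0/\beta}$ times the Gaussian density. For uniform $g$, the same event therefore has probability at most $4^{-T_0}\le1/4$.

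A hard instant with $\|e(k)\|\le\varepsilon$ is lucky. So with probability at least $1/2$, the error exceeds $\varepsilon$ at more than $T_0/4$ instants. Hence $\mathcal K_m\ge T_0/8\ge cn^d$.
\end{proof}

\begin{rem}
The two exponents have different origins. The boundary of the attainable set can be resolved to accuracy $\varepsilon$ with $O(\varepsilon^{-(r-1)/2})$ fixed commands. Alternatively, the effect of a new saturated command can be inferred from commands that share most of its signs, which costs $O(\varepsilon^{-2(r-1)/r})$ errors. The first method is better for fewer than four axes, and the second for more than four.
\end{rem}

\section{CONTROLLER DESIGN}\label{sec:loop}
The outer controller can be designed without reference to the allocator. Take the LQR with integral action of \cite{TohYil21}, or any linear design of the form
\[ z(k+1)=\bar Az(k)+\bar By(k)+\bar B_0\,\mathrm{ref}(k),\qquad v(k)=-Kz(k), \]
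where $\bar A-\bar BK$ is Schur stable. Let $z^\circ$ be the trajectory with the same initial state, reference and noise under perfect allocation, that is, with $y=v+w$. The demands of this loop need not be attainable.

\begin{cor}
Let Assumptions \ref{as:1} and \ref{as:2} hold with $\sigma>0$ and $T\ge3$. Let $\bar R$ be the right side of \eqref{eq:rate} at $\eta=0$, and use the corresponding allocator. Then, for every $\lambda$,
\[ \E\sum_{k=1}^T\|z(k)-z^\circ(k)\|^2\le C'\Big(\bar R+\E\sum_{k<T}\dist(v(k),Z_\lambda)^2\Big), \]
where $C'$ depends only on $r,\sigma,\bar A,\bar B,K$.
\end{cor}
\begin{proof}
The difference $z-z^\circ$ is the response of the stable system $(\bar A-\bar BK,\bar B)$ to $e$, and this system has finite $\ell_2$ gain. By \eqref{eq:err}, $\|e(k)\|\le\|\tilde y(k)\|+\delta+\dist(v(k),Z_\lambda)$. The bounds on $\E\sum\|\tilde y(k)\|^2$ and $T\delta^2$ in the proof of Theorem \ref{thm:noise} hold for arbitrary demands and any $m$.
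\end{proof}

The second term is error that no command could have removed, given the demands actually issued. The corollary does not assert that this term is small, since saturation can destabilize a loop even when $\lambda$ is known.

\section{EXAMPLE}\label{sec:ex}
The moment rows of the discretized ADMIRE aircraft model in \cite{TohYil21} are
\[ \begin{bmatrix}0&-1.584&1.584&0.2937\\0.8075&-0.6456&-0.6456&0.0013\\0&-0.1005&0.1005&-0.4113\end{bmatrix}. \]
Impose symmetric magnitude limits and rescale to meet Assumption \ref{as:1}. The matrix has rank three and no two columns are parallel. By Theorem \ref{thm:exact}, the minimax squared error at zero or small reserve is asymptotic to $4\sigma^2\log T$.

Splitting the surfaces into segments with parallel moment vectors leaves this constant unchanged. Splitting them into $m$ segments with pairwise nonparallel moment vectors raises it to $m\sigma^2$. However they are split, Theorem \ref{thm:noise} bounds the error by $CT^{1/3}(\log T)^{2/3}$. With exact measurements, Theorem \ref{thm:count} bounds the number of errors above a small $\varepsilon$ by $C/\varepsilon$. These statements are analytical, and no simulations are reported.

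\section{Summary}\label{sec:sum}
The cost of unknown actuator effectiveness has been determined for control allocation with magnitude limits, constant faults and attainable demands. Under Gaussian noise, each system obeys an exact logarithm law, apart from finitely many positive values of the reserve. For a fixed number of axes and fixed total authority, the worst-case cost grows with the number of actuators only up to a level set by the reserve and by the horizon or tolerance. The hard demands may jump between samples, so slowly varying demands could cost less. Rate limits, time-varying faults and penalties on control effort are not covered.

\end{document}
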